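# An entropy threshold for texture denoising by the ROF model with wavelet packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Zhao, and Zhao proposed to denoise textured images by applying the ROF model to the wavelet packet subimages of an ROF residual. We determine which stationary Gaussian textures, with no spectral mass at the origin, this algorithm recovers from Gaussian white noise as the image grows. The orthogonal filter is fixed, while the packet tree and the parameters are chosen optimally but independently of the data. If the spectrum has a density on a $C^2$ curve with nonvanishing curvature, then the mean square error tends to zero exactly when the entropy of the filter is at most $1/2$. Hence the Haar filter recovers none of these textures, and every Daubechies filter of order at least two recovers all of them. The Haar filter does recover every texture whose spectrum has Hausdorff dimension less than $2\log_2e-2$, and this constant is sharp.

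*Keywords:* Total variation; Image denoising; Wavelet packets; Gaussian textures; Riesz products

## 1. Introduction

The ROF model of Rudin, Osher, and Fatemi [16] tends to discard texture together with noise. To retrieve the texture, Jia, Zhao, and Zhao [9, §6] split the ROF residual into wavelet packet subimages and apply the model again to each of them. Their motivation is that Haar packets turn a sequence of period 4 into constant sequences. In their experiments, which include a fingerprint, they use a Daubechies filter instead in order to avoid artifacts. We ask which textures this algorithm can separate from noise, and how the answer depends on the filter.

Let $N=2^n$. Images are real functions on $\{1,\dots,N\}^2$. The backward differences $\nabla_x$ and $\nabla_y$ are set to zero where the preceding pixel is missing. We let $TV(u)$ stand for either $\|\nabla_xu\|_1+\|\nabla_yu\|_1$ or $\|\sqrt{(\nabla_xu)^2+(\nabla_yu)^2}\|_1$. All our results hold for both choices. For $\mu>0$, put
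$$R_\mu f:=\arg\min_u\Big[TV(u)+\frac\mu2\|u-f\|_2^2\Big].$$
This is the limit of the Bregman iteration, by [9, Theorems 4 and 5].

By a *filter* we mean a pair of real sequences $h_0,h_1$, supported in some interval $[-B,B]$ with $B\in\mathbb N$, such that the functions $q_\varepsilon(t):=|\sum_jh_\varepsilon(j)e^{2\pi\mathrm ijt}|^2$ satisfy
$$q_0(0)=2,\qquad q_0(t)+q_1(t)=2,\qquad q_1(t)=q_0(t+1/2).\tag{1.1}$$
The filter is implemented by orthogonal $2^n\times2^n$ matrices whose upper and lower halves $M_n^0$ and $M_n^1$ satisfy
$$(M_n^\varepsilon u)(i)=\sum_jh_\varepsilon(j)u(2i+j),\qquad B<i\leqslant2^{n-1}-B.\tag{1.2}$$
This covers periodization as well as the orthogonal boundary filters of [4].

A *letter* is a pair $\beta=(\varepsilon,\eta)\in\{0,1\}^2$. To each word $\omega$ of length $k\leqslant n$ corresponds a subimage $u_\omega$ of side $2^{n-k}$. The empty word gives $u$, and $u_{\omega\beta}$ is obtained from $u_\omega$ by applying $M_{n-k}^\varepsilon$ in the first variable and $M_{n-k}^\eta$ in the second. Let $\Sigma$ be the set of infinite words, and let $[\omega]$ be the cylinder of those that begin with $\omega$. A *packet tree* is specified by a set $\mathcal T$ of words of length at most $n$ whose cylinders partition $\Sigma$. The map $u\mapsto(u_\omega)_{\omega\in\mathcal T}$ is then orthogonal. Given an image $f$, the algorithm computes
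$$g:=R_\mu f,\qquad v:=f-g,\qquad w_\omega:=R_{\mu_\omega}v_\omega\quad(\omega\in\mathcal T),\tag{1.3}$$
and returns $g+w$. In [9], $\mathcal T$ consists of the 64 words of length three. We allow trees of any shape and depth.

A *texture* is a real, centered, stationary Gaussian field $s$ on $\mathbb Z^2$ with
$$\mathbb E\,s(x)s(0)=\int_{\mathbb T^2}e^{2\pi\mathrm ix\cdot\xi}\,d\nu(\xi),\qquad\nu(\mathbb T^2)=1,\qquad\nu(\{0\})=0,$$
where $\mathbb T=\mathbb R/\mathbb Z$. We observe $f=s+z$ on $\{1,\dots,N\}^2$, where $z$ is Gaussian white noise of variance $\sigma^2>0$, independent of $s$. Let
$$\rho_n:=\inf N^{-2}\,\mathbb E\|g+w-s\|_2^2.$$
The infimum is over all nonrandom $\mathcal T$, $\mu$, and $(\mu_\omega)$, which may depend on $n$, $\nu$, and $\sigma$. We say that the filter *recovers* the texture if $\rho_n\to0$, and that it *fails* if $\inf_n\rho_n>0$.

Two classes of textures will be of particular interest. A texture has *curved spectrum* if $\nu$ is absolutely continuous with respect to length on a countable union of compact $C^2$ arcs with nonvanishing curvature. The uniform measure on a circle about the origin, which produces ridges of one wavelength running in all directions, is an example. A *striped texture of slope* $\theta$ has the form $s(i,j)=Z(i+\theta j)$, where $Z$ is a stationary Gaussian process on $\mathbb R$ with a spectral density.

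In both cases $\nu$ is singular. Hence a trigonometric polynomial $T$ can make $\int|1-T|^2d\nu+\sigma^2\int|T|^2d\xi$ arbitrarily small, and the noise can be removed by convolution. Any failure of (1.3) is therefore due to the algorithm.

The decisive quantity is the *entropy* of the filter,
$$H:=-\int_0^1\sum_{\varepsilon=0,1}\frac{q_\varepsilon(t)}2\log_2\frac{q_\varepsilon(t)}2\,dt\in(0,1).\tag{1.4}$$
We also write $D:=2-2H$. In Section 2 we describe the energy of the subimages by a random product. In Section 3 we give a necessary and sufficient condition for recovery. Sections 4 and 5 contain the main result: *a texture with curved spectrum is recovered if $H\leqslant1/2$, and the filter fails on it if $H>1/2$.* In Section 6 we show that this threshold separates the Haar filter from all the other Daubechies filters, and we find the critical spectral dimension for the Haar filter.

The imperfect frequency localization of wavelet packets was measured by Coifman, Meyer, and Wickerhauser [5] and by Séré [18] through $L^1$ norms of Fourier transforms. Energy distributions on the paths of the packet tree were studied for signals of finite energy in [5,10,17]. Atto and Pastor [1] treat stationary processes with a bounded spectral density, using ideal filters or filters of growing order. These works do not address singular spectra, and we know of no earlier characterization of the textures recovered by (1.3).

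Our random product is a positive martingale in the sense of Kahane [12]. Related results on nondegeneracy and on projections are known for cascades, Gaussian chaos, and spatially independent martingales [2,6,19]. They rely on independence between distant regions. Here a single letter per scale acts on the whole torus, so those results do not apply. Indeed, for the Haar filter the answer will differ between lines of different slopes.

Throughout, $C$ and $c$ are positive constants. They may depend on fixed data, such as the filter or a curve, but not on scale parameters.

## 2. Wavelet packets and random products

This section introduces the distribution of the energy of a texture over $\Sigma$ and proves two estimates for it.

Let $U$ be the probability on $\Sigma$ under which the letters $\beta_j=(\varepsilon_j,\eta_j)$, $j\geqslant0$, are independent and uniform. We denote its expectation by $\mathbb E_U$. For $\xi\in\mathbb T^2$, put
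$$q_\beta(\xi):=q_\varepsilon(\xi_1)q_\eta(\xi_2),\qquad Q_k(\xi):=\prod_{j=0}^{k-1}q_{\beta_j}(2^j\xi).$$
For a word $\omega$ of length $k$, let $Q_\omega$ be the value of $Q_k$ on $[\omega]$. By (1.1), the average of $q_\beta(\xi)$ over the four letters is 1, and $\int q_\beta(\xi)F(2\xi)\,d\xi=\int F$ for integrable $F$. Therefore
$$\mathbb E_UQ_k(\xi)=1,\qquad\int_{\mathbb T^2}Q_k(\xi)\,d\xi=1.\tag{2.1}$$

Let $P_\xi$ be the probability given by $P_\xi[\omega]=Q_\omega(\xi)U[\omega]$. Under $P_\xi$ all the $\varepsilon_j$ and $\eta_j$ are independent. For a finite signed measure $\nu$ on $\mathbb T^2$, let
$$P_\nu:=\int P_\xi\,d\nu(\xi).$$
Lebesgue measure gives $P_\nu=U$. For positive measures, $\nu\ll\nu'$ implies $P_\nu\ll P_{\nu'}$.

Call a pixel of a subimage of side $M$ *interior* if both its coordinates lie in $(B,M-B]$. In (1.2), interior entries depend only on interior entries. Hence, for a word $\omega$ of length $k$ and an interior pixel $x$,
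$$u_\omega(x)=\sum_{|j|_\infty\leqslant(2^k-1)B}h_\omega(j)u(2^kx+j),\qquad\Big|\sum_jh_\omega(j)e^{2\pi\mathrm ij\cdot\xi}\Big|^2=Q_\omega(\xi).\tag{2.2}$$
Here $h_\omega$ depends only on $\omega$, and all the pixels $2^kx+j$ belong to the image. In particular,
$$\mathbb E\,s_\omega(x)^2=\int Q_\omega\,d\nu=P_\nu[\omega]/U[\omega].\tag{2.3}$$
Thus, up to boundary effects, the subimage $\omega$ receives the fraction $P_\nu[\omega]$ of the energy of the texture and the fraction $U[\omega]$ of the energy of the noise.

**Lemma 1.** *For $0<r\leqslant1$,*
$$\mathbb E_U\sup_{|\xi'-\xi|_\infty\leqslant r2^{-k}}|Q_k(\xi')-Q_k(\xi)|\leqslant Cr.$$
*Moreover, $\mathbb E_U|Q_k(\xi')-Q_k(\xi)|\leqslant C2^k|\xi'-\xi|$ for all $\xi,\xi'$.*

**Proof.** The $j$th factor changes by at most $\delta_j:=Cr2^{j-k}$. Expanding the product, we bound the supremum by $\prod_j(q_{\beta_j}(2^j\xi)+\delta_j)-Q_k(\xi)$. The expectation of this is $\prod_j(1+\delta_j)-1\leqslant Cr$. For $|\xi'-\xi|_\infty>2^{-k}$, the second assertion follows from (2.1). □

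Define
$$\phi:=\tfrac12(q_0\log_2q_0+q_1\log_2q_1),\qquad\Phi_k(t):=\sum_{j<k}\phi(2^jt).$$
Then $\int\phi=1-H=D/2$. The function $\phi$ is even, and it is Lipschitz because $|q_\varepsilon'|\leqslant C\sqrt{q_\varepsilon}$. Under $P_\xi$, the variable $\log_2Q_k(\xi)$ is a sum of independent terms with uniformly bounded third absolute moments, and its mean is $\Phi_k(\xi_1)+\Phi_k(\xi_2)$.

**Lemma 2.** *For $|\tau|\leqslant1$,*
$$\int_0^12^{\tau(\Phi_k(t)-Dk/2)}\,dt\leqslant C2^{C\tau^2k}.\tag{2.4}$$
*For every $\delta>0$ there is $c>0$ such that*
$$\mathbb E_U\int Q_k\,\mathbf 1\{Q_k>2^{(D+\delta)k}\}\,d\xi\leqslant C2^{-ck}.\tag{2.5}$$

**Proof.** Changing the $i$th binary digit of $t$ leaves $\phi(2^jt)$ unchanged for $j\geqslant i$, and changes it by at most $C2^{j-i}$ for $j<i$. So the conditional expectations of $\Phi_k$ given the first $i$ digits, $0\leqslant i\leqslant k$, form a martingale with bounded increments. It starts at $Dk/2$ and ends within $C$ of $\Phi_k$. Hoeffding's lemma, applied to each increment, gives (2.4).

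For $0\leqslant\tau\leqslant1$, Taylor's formula in $\tau$ gives $\frac12(q_0^{1+\tau}+q_1^{1+\tau})\leqslant2^{\tau\phi+C\tau^2}$. By independence and (2.4),
$$\mathbb E_U\int Q_k^{1+\tau}\,d\xi\leqslant C2^{(\tau D+C\tau^2)k}.$$
The left side of (2.5) is therefore at most $C2^{(-\tau\delta+C\tau^2)k}$. Choose $\tau$ small. □

## 3. A criterion for recovery

We now reduce the analysis of the nonlinear algorithm (1.3) to a comparison of $P_\nu$ with $U$.

Let $\mathcal K$ be the set of images $\nabla_x^Tp_x+\nabla_y^Tp_y$, where $(p_x,p_y)$ takes values in $[-1,1]^2$ in the anisotropic case and in the unit disc in the isotropic case. By convex duality (see [3]), $\Pi_\mu f:=f-R_\mu f$ is the point of $\mu^{-1}\mathcal K$ nearest to $f$. Thus the entries of $\Pi_\mu f$ sum to zero, and
$$\|R_\mu f-R_\mu f'\|_2^2+\|\Pi_\mu f-\Pi_\mu f'\|_2^2\leqslant\|f-f'\|_2^2,\qquad\|\Pi_\mu f\|_\infty\leqslant4/\mu.\tag{3.1}$$
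Comparison with $u=0$ also gives $TV(R_\mu f)\leqslant\frac\mu2\|f\|_2^2$.

**Lemma 3.** *Let $y$ be a centered stationary Gaussian field with no spectral mass at the origin. Then $N^{-2}\,\mathbb E\|R_\mu y\|_2^2\to0$ as $\mu\to0$ and $n\to\infty$ jointly.*

**Proof.** Let $\mathcal A$ average over the blocks of a partition into $b\times b$ squares, where $b\leqslant N$ is a power of 2. Let $y'$ be $y$ truncated to $[-\tau,\tau]$. The image $y'-\mathcal Ay'$ sums to zero on each block. Summing along a spanning tree of each block, we write it as $\nabla_x^Tp_x+\nabla_y^Tp_y$ with $|p_x|,|p_y|\leqslant2\tau b^2$. Hence it belongs to $\mu^{-1}\mathcal K$ once $\mu\leqslant(4\tau b^2)^{-1}$, and then
$$\|R_\mu y\|_2^2\leqslant\|y-y'+\mathcal Ay'\|_2^2\leqslant\|y-y'\|_2^2+\|\mathcal Ay\|_2^2.$$
Per pixel, the expectations of the last two terms do not depend on $N$. The first tends to zero as $\tau\to\infty$. The second tends to the spectral mass at the origin as $b\to\infty$. □

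**Theorem 1.** *If $P_\nu\perp U$, then the filter recovers the texture. Otherwise it fails.*

**Proof.** Suppose $P_\nu\perp U$, and let $\delta>0$. By Lemma 3, fix $\mu$ such that $\mathbb E\|R_\mu f\|_2^2$ and $\mathbb E\|R_\mu z\|_2^2$ are at most $\delta N^2$ for all large $N$. By singularity, there are $k$ and a set $\mathcal W$ of words of length $k$ with
$$\sum_{\omega\in\mathcal W}U[\omega]\leqslant\frac\delta{\sigma^2+16\mu^{-2}},\qquad\sum_{\omega\in\mathcal W}P_\nu[\omega]\geqslant1-\delta.$$
Let $\mathcal T$ consist of all words of length $k$, and take $\mu_\omega=\mu$. Put $\tilde w_\omega:=R_\mu f_\omega$. By (3.1),
$$\|g+w-s\|_2\leqslant2\|g\|_2+\|\tilde w-s\|_2,\qquad\tilde w_\omega-s_\omega=z_\omega-\Pi_\mu f_\omega.$$
The words in $\mathcal W$ contribute at most $2\delta N^2$ to $\mathbb E\|\tilde w-s\|_2^2$. For the other words we use
$$\|z_\omega-\Pi_\mu f_\omega\|_2\leqslant\|R_\mu z_\omega\|_2+\|s_\omega\|_2.$$
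Each $z_\omega$ is white noise, so $\sum_\omega\mathbb E\|R_\mu z_\omega\|_2^2\leqslant\delta N^2$ for large $N$. By orthogonality and (2.3),
$$\sum_{\omega\notin\mathcal W}\mathbb E\|s_\omega\|_2^2=N^2-\sum_{\omega\in\mathcal W}\mathbb E\|s_\omega\|_2^2\leqslant(\delta+o(1))N^2.$$
Hence $\limsup\rho_n\leqslant C\delta$ with an absolute constant $C$, and $\rho_n\to0$.

Conversely, suppose $\inf_n\rho_n=0$. Take a sequence of sizes, trees, and parameters along which $\Delta:=g+w-s$ satisfies $N^{-2}\,\mathbb E\|\Delta\|_2^2\to0$. All limits below are taken along this sequence. Put
$$y:=v-w=z-\Delta,\qquad\text{so that}\quad y_\omega=\Pi_{\mu_\omega}v_\omega.$$
Since $y_\omega$ sums to zero, $\mathbb E\|\Delta_\omega\|_2^2\geqslant\sigma^2$. Thus $\#\mathcal T/N^2\to0$, and in particular $N\to\infty$.

Fix $\alpha>0$ and $m\geqslant1$. Call $\omega\in\mathcal T$ *good* if $\mu_\omega\leqslant\alpha$ and its subimage has side at least $2^{m+2}B$. The words with smaller subimages have total $U$-measure $o(1)$, because $\#\mathcal T=o(N^2)$. So do the words with $\mu_\omega>\alpha$, because for them $|\Delta_\omega|\geqslant(|z_\omega|-4/\alpha)_+$ at every pixel.

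Next we show that the first stage of the algorithm is negligible. Keep $s$, replace $z$ by an independent copy $z'$, and mark the resulting images by primes. By (3.1), $\|y-y'\|_2\leqslant\|v-v'\|_2$, and hence
$$\mathbb E\|g-g'\|_2^2\leqslant\mathbb E\|z-z'\|_2^2-\mathbb E\|y-y'\|_2^2=o(N^2).$$
But $|g-g'|\geqslant(|z-z'|-8/\mu)_+$ at every pixel. This forces $\mu\to0$. Lemma 3 now gives $\mathbb E\|g\|_2^2=o(N^2)$, so $\mathbb E\|w-s\|_2^2=o(N^2)$.

We have $\sum_{\omega\text{ good}}TV(w_\omega)\leqslant\frac\alpha2\|v\|_2^2\leqslant\frac\alpha2\|f\|_2^2$ and $\sum_\omega TV(w_\omega-s_\omega)\leqslant4N\|w-s\|_2$. Consequently,
$$\sum_{\omega\text{ good}}\mathbb E\,TV(s_\omega)\leqslant(C\alpha+o(1))N^2.\tag{3.2}$$

Let $\omega$ be good, and let $\omega'$ be a word of length $m$ containing a letter other than $(0,0)$. Then $Q_{\omega'}(0)=0$, so the coefficients $h_{\omega'}$ sum to zero. Apply (2.2) to the image $s_\omega$. Each interior entry of $s_{\omega\omega'}$ is then a fixed linear combination of differences of $s_\omega$ within a square, and these squares have bounded overlap. Therefore
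$$\sum_{x\text{ interior}}|s_{\omega\omega'}(x)|\leqslant C_m\,TV(s_\omega).$$
There are at least $\frac14N^2U[\omega\omega']$ interior pixels, and their values are Gaussian with variance given by (2.3). So (3.2) yields
$$\sum_{\omega\text{ good}}\sum_{\omega'}\sqrt{P_\nu[\omega\omega']\,U[\omega\omega']}\leqslant C_m\alpha+o(1).$$
The complement of these cylinders has $U$-measure at most $4^{-m}+o(1)$.

By the Cauchy–Schwarz inequality, the affinity $\int\sqrt{dP_\nu\,dU}$ is at most $\sum_A\sqrt{P_\nu(A)U(A)}$ for every finite partition of $\Sigma$. Hence it is at most $C_m\alpha+2^{-m}$. Letting $\alpha\to0$ and then $m\to\infty$, we find that it vanishes. This means $P_\nu\perp U$. □

## 4. Filters of small entropy

Here we verify the condition of Theorem 1 when $H\leqslant1/2$. As in the work of Kahane and Peyrière [13], we follow a martingale under the measure biased by one point of the spectrum.

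**Theorem 2.** *If $H\leqslant1/2$, then the filter recovers every texture with curved spectrum and every striped texture.*

**Proof.** For stripes of slope 0 we have $\xi_2=0$. Then $P_\nu$-almost surely all $\eta_j$ vanish, and $P_\nu\perp U$.

In the remaining cases, it suffices to prove $P_\nu\perp U$ when $\nu$ is normalized length on a single arc with nonvanishing curvature, or on a segment not parallel to an axis. Both marginals of such a measure are absolutely continuous. Moreover, a disc of radius $r\leqslant1$ centered on the arc has measure at least $cr$.

The variables $L_k:=\int Q_k\,d\nu$ form a nonnegative martingale under $U$, so they are $U$-almost surely bounded. We shall show that, for $\nu$-almost every $\xi$, they are $P_\xi$-almost surely unbounded.

By (2.4) with $\tau=\pm k^{-1/2}$ and the absolute continuity of the marginals, the sequence
$$k^{-1/2}\big(\Phi_k(\xi_1)+\Phi_k(\xi_2)-Dk\big)$$
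is tight under $\nu$. By Fatou's lemma, it has a bounded subsequence for $\nu$-almost every $\xi$.

The variance of $\log_2Q_k(\xi)$ under $P_\xi$ has the form $\sum_{j<k}(V(2^j\xi_1)+V(2^j\xi_2))$, where $V\geqslant0$ is bounded and $V(t)>0$ unless $q_0(t)\in\{0,1,2\}$. By Birkhoff's ergodic theorem, this variance divided by $k$ tends to $2\int V>0$ for $\nu$-almost every $\xi$.

Fix a point $\xi$ of the arc with both properties. Lyapunov's central limit theorem gives
$$\limsup_kP_\xi\big(\log_2Q_k(\xi)\geqslant Dk+\sqrt k\big)>0.$$
By Kolmogorov's zero–one law,
$$\limsup_kk^{-1/2}\big(\log_2Q_k(\xi)-Dk\big)\geqslant1\qquad P_\xi\text{-almost surely}.\tag{4.1}$$

Further, $P_\xi(q_{\beta_j}(2^j\xi)<j^{-2})\leqslant j^{-2}$, and almost surely no factor vanishes. By the Borel–Cantelli lemma, there is almost surely $\kappa>0$ such that $q_{\beta_j}(2^j\xi)\geqslant\kappa k^{-2}$ whenever $j<k$. If $|\xi'-\xi|\leqslant k^{-3}2^{-k}$ and $k$ is large, then
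$$\frac{Q_k(\xi')}{Q_k(\xi)}\geqslant\prod_{j<k}\Big(1-\frac{C2^{j-k}}{\kappa k}\Big)\geqslant\frac12.$$
It follows that $L_k\geqslant ck^{-3}2^{-k}Q_k(\xi)$. Since $D\geqslant1$, (4.1) shows that $L_k$ is unbounded. Thus $P_\nu\perp U$, and Theorem 1 applies. □

## 5. Filters of large entropy

The purpose of this section is to prove that $P_\nu\ll U$ for curved spectra when $H>1/2$.

We magnify short pieces of the curve until they are nearly straight, an idea used for nonlinear images of measures by Hochman and Shmerkin [8]. The magnified pieces become equidistributed on the torus, which makes up for the lack of spatial independence. The average over their directions is handled as in Kaufman's proof of the projection theorem [14]. Truncating at the information rate before taking second moments is familiar from channel resolvability [7].

Let $\chi$ be a real, even Schwartz function on $\mathbb R^2$ with $\hat\chi=1$ on the unit disc. Put $\chi_k:=4^k\chi(2^k\,\cdot)$ and $\psi_k:=\chi_{k+1}-\chi_k$. Then $\hat\psi_k(a)=0$ for $|a|\leqslant2^k$. The total variation norm of the signed measure $P_{\psi_k*\nu}$ is the increasing limit
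$$\|P_{\psi_k*\nu}\|=\lim_{K\to\infty}\mathbb E_U\Big|\int\psi_k*Q_K\,d\nu\Big|.\tag{5.1}$$
Each $P_{\chi_k*\nu}$ is absolutely continuous with respect to $U$, and these measures converge to $P_\nu$ on cylinders. Therefore
$$\sum_k\|P_{\psi_k*\nu}\|<\infty\quad\Longrightarrow\quad P_\nu\ll U.\tag{5.2}$$

**Lemma 4.** *Let $\delta>0$, $K\geqslant m$, and $G:=\psi_m*Q_K$. Then*
$$\mathbb E_U|G(\zeta)|\leqslant C,\qquad\mathbb E_U|G(\zeta)-G(\zeta')|\leqslant C2^m|\zeta-\zeta'|.\tag{5.3}$$
*Moreover, $G=G_1+G_2$, where $\hat G_1(a)=0$ for $|a|\leqslant2^m$ and*
$$\|G_1\|_{L^2}^2\leqslant C2^{(D+\delta)m},\qquad\mathbb E_U\|G_2\|_{L^1}\leqslant C2^{-cm}.\tag{5.4}$$

**Proof.** The bounds (5.3) follow from $Q_K\geqslant0$ and $\mathbb E_UQ_K=1$. Write $Q_K(\xi)=Q_m(\xi)\tilde Q(2^m\xi)$, where $\tilde Q$ is independent of $Q_m$ and satisfies (2.1). Let $\Lambda:=2^{(D+\delta)m}$ and
$$G_1:=\psi_m*\big(Q_K\mathbf 1\{Q_m\leqslant\Lambda\}\big),\qquad G_2:=G-G_1.$$
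Since the periodization of $|\psi_0|$ is bounded and $\int\tilde Q=1$, we have $|G_1|\leqslant C\Lambda$. Also $\|G_1\|_{L^1}\leqslant C\int Q_K=C$. This gives the first bound in (5.4). The second follows from independence and (2.5). □

**Theorem 3.** *Suppose $H>1/2$. Then $P_\nu\ll U$, and the filter fails, for every texture with curved spectrum. The same holds for every striped texture whose slope lies outside a Lebesgue null set that depends only on the filter.*

**Proof.** After subdividing the arcs and, if necessary, exchanging the coordinates, we may assume that $\nu$ is the image of Lebesgue measure on a compact interval $I$, $|I|\leqslant1$, under $\Gamma(t)=(t,\gamma(t))$. Here $\gamma\in C^2$ and $|\gamma'|\leqslant2$ on $I$, and either $\gamma''$ has no zero on $I$ or $\gamma'$ is constant. Extend $\gamma$ to $\mathbb R$ with bounded second derivative.

In the second case we discard a null set of slopes $\theta=\gamma'$ and assume
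$$|a_1+\theta a_2|\geqslant c|a|^{-2},\qquad0\neq a\in\mathbb Z^2.\tag{5.5}$$

*Step 1: averages over segments.* Since $D<1$, we may apply Lemma 4 with $\delta:=(1-D)/2$. Put $r:=2^{-\delta m/2}$ and, with $G=\psi_m*Q_K$,
$$F(\zeta,\theta):=\mathbb E_U\Big|\frac1r\int_0^rG\big(\zeta+u(1,\theta)\big)\,du\Big|,\qquad F_{m,K}(\theta):=\int_{\mathbb T^2}F(\zeta,\theta)\,d\zeta.$$
By (5.3), $F$ is bounded by $C$ and is Lipschitz in $(\zeta,\theta)$ with constant $C2^m$.

Averaging over the segment multiplies the Fourier coefficient at $a$ by a number of modulus at most $\min(1,|r(a_1+\theta a_2)|^{-1})$. We have
$$\int_{-2}^2\min\big(1,|r(a_1+\theta a_2)|^{-2}\big)\,d\theta\leqslant\frac C{r|a|}.$$
Indeed, if $|a_1|\leqslant4|a_2|$, we integrate over all of $\mathbb R$. Otherwise we use $|a_1+\theta a_2|\geqslant|a_1|/2$.

Apply Parseval's identity and the Cauchy–Schwarz inequality to $G_1$, and the triangle inequality to $G_2$. Since $D+\delta=1-\delta$, we obtain
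$$\int_{-2}^2F_{m,K}(\theta)\,d\theta\leqslant C(r^{-1}2^{-\delta m})^{1/2}+C2^{-cm}\leqslant C2^{-cm},\tag{5.6}$$
after decreasing $c$. The bound is uniform in $K\geqslant m$.

*Step 2: magnification.* For $k\geqslant23$, let $m:=\lfloor k/23\rfloor$ and $l:=k-m\geqslant22m$. Write $Q_{l+K}(\xi)=Q_l(\xi)\tilde Q_K(2^l\xi)$, where $\tilde Q_K$ is a copy of $Q_K$ independent of $Q_l$. Let $\tilde G:=\psi_m*\tilde Q_K$. By Lemma 1,
$$\mathbb E_U\big|\psi_k*Q_{l+K}(\xi)-Q_l(\xi)\tilde G(2^l\xi)\big|\leqslant C2^l\int_{\mathbb R^2}|y|\,|\psi_k(y)|\,dy\leqslant C2^{-m}.$$

We are thus led to $\int_IY(t)\,dt$, where $Y(t):=Q_l(\Gamma(t))\tilde G(2^l\Gamma(t))$. For $0\leqslant u\leqslant r$ we make three replacements and measure their errors in $L^1(U)$.

1. Replace $Y(t)$ by $Y(t+2^{-l}u)$. Since $\mathbb E_U|Y(t)|\leqslant C$, the integral changes by at most $C2^{-l}$.
2. Replace $Q_l(\Gamma(t+2^{-l}u))$ by $Q_l(\Gamma(t))$. By Lemma 1 and independence, this costs at most $Cr$.
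3. Replace the argument $2^l\Gamma(t+2^{-l}u)$ of $\tilde G$ by $2^l\Gamma(t)+u(1,\gamma'(t))$. By Taylor's formula and (5.3), this costs at most $C2^{m-l}$.

Now average over $u$, take the absolute value inside the integral over $t$, and use independence and $\mathbb E_UQ_l=1$. The result is
$$\mathbb E_U\Big|\int\psi_k*Q_{l+K}\,d\nu\Big|\leqslant C2^{-cm}+\int_IF\big(2^l\Gamma(t),\gamma'(t)\big)\,dt.\tag{5.7}$$

*Step 3: equidistribution.* Divide $I$ into $4^m$ equal intervals $I_i$, and on each of them replace $\gamma'(t)$ by one of its values $\theta_i$. This changes $F$ by at most $C2^{-m}$. By Jackson's theorem, $F(\cdot,\theta_i)$ is uniformly within $C2^{-m}$ of a trigonometric polynomial with frequencies $|a|_\infty\leqslant4^m$. Its coefficients are bounded by $C$, and its constant term is within $C2^{-m}$ of $F_{m,K}(\theta_i)$.

For each of its nonzero frequencies,
$$\Big|\int_{I_i}\exp\big(2\pi\mathrm i\,2^la\cdot\Gamma(t)\big)\,dt\Big|\leqslant C4^{2m}2^{-l/2}.$$
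For a curved arc and $a_2\neq0$, this is van der Corput's estimate for a phase whose second derivative has modulus at least $c2^l$. For $a_2=0$ it follows by direct integration. For a segment it follows by direct integration and (5.5).

There are at most $C4^{3m}$ pairs $(i,a)$, so together they contribute at most $C2^{10m-l/2}\leqslant C2^{-m}$. From (5.1) and (5.7) we conclude that
$$\|P_{\psi_k*\nu}\|\leqslant C2^{-cm}+\liminf_{K\to\infty}\int_IF_{m,K}(\gamma'(t))\,dt.\tag{5.8}$$

*Step 4: summation.* For a curved arc, substitute $\theta=\gamma'(t)$. By (5.6), the right side of (5.8) is at most $C2^{-cm}$. For segments, (5.6) and Fatou's lemma show that $\sum_m\liminf_KF_{m,K}(\theta)<\infty$ for almost every $\theta\in[-2,2]$.

Each $m$ arises from 23 values of $k$. Hence (5.2) applies in both cases, and Theorem 1 shows that the filter fails. □

Lemma 4 also shows that no filter recovers all textures with singular spectrum.

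**Theorem 4.** *For every filter and every $d\in(D,2)$, the filter fails on some texture whose spectral measure is carried by a compact set of Hausdorff dimension $d$.*

**Proof.** There is a compact planar set of dimension $d$ carrying a probability $\nu_0$ with $\hat\nu_0(a)=O(|a|^{-d'/2})$ for every $d'<d$; see [11, Chap. 17]. Project $\nu_0$ to $\mathbb T^2$, and let $\nu_y$ be its translate by $y$.

Choose $\delta>0$ with $D+2\delta<d$, and apply Lemma 4 with $m=k$. By Parseval's identity, the function $y\mapsto\int G_1\,d\nu_y$ has $L^2$ norm at most $C2^{-\delta k/2}$. The function $y\mapsto\int G_2\,d\nu_y$ has expected $L^1$ norm at most $C2^{-ck}$. By (5.1) and monotone convergence,
$$\sum_k\int\|P_{\psi_k*\nu_y}\|\,dy<\infty.$$
Thus $P_{\nu_y}\ll U$ for almost every $y$.

Fix such a $y$, and let $\nu$ be the average of $\nu_y$ and its reflection in the origin. This is a symmetric probability without atoms, hence the spectral measure of a texture. Since $Q_k$ is even, $P_\nu=P_{\nu_y}$, and Theorem 1 applies. □

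## 6. The Haar and Daubechies filters

It remains to locate the standard filters with respect to the threshold.

The Daubechies filter of order $p$, which has $2p$ coefficients, satisfies (see [15, Chap. 3])
$$q_0(t)=1+A_p(\cos2\pi t),\qquad A_p(x):=\frac{\int_0^x(1-y^2)^{p-1}\,dy}{\int_0^1(1-y^2)^{p-1}\,dy}.$$
The case $p=1$ is the Haar filter. For it, the Fourier series $\ln(1+\cos x)=-\ln2+2\sum_{j\geqslant1}(-1)^{j+1}j^{-1}\cos jx$ gives $\int q_0\ln q_0=1-\ln2$. Therefore
$$H=2-\log_2e=0.557\ldots>\tfrac12,\qquad D=2\log_2e-2=0.885\ldots\tag{6.1}$$

Now let $p\geqslant2$. The ratio $A_p'/A_2'$ is nonincreasing on $[0,1)$, and the two functions agree at 0 and 1. Hence $|A_p|\geqslant|A_2|$ on $[-1,1]$. The function $A_2(\cos x)=\frac98\cos x-\frac18\cos3x$ has mean square $41/64$. With $A=A_p(\cos2\pi t)$, we have
$$\phi\ln2=\sum_{j\geqslant1}\frac{A^{2j}}{2j(2j-1)}\geqslant\frac{A^2}2+\frac{A^4}{12}.$$
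Jensen's inequality gives
$$(1-H)\ln2\geqslant\frac{41}{128}+\frac1{12}\Big(\frac{41}{64}\Big)^2>0.35>\frac{\ln2}2.\tag{6.2}$$
So $H<1/2$ for all $p\geqslant2$.

We need one more property of the Haar filter. Let $\mathcal N\subset\Sigma$ be the set of infinite words in which every finite word $\omega$ occurs with frequency $U[\omega]$. Then $U(\mathcal N)=1$.

**Lemma 5.** *For the Haar filter, suppose $P_\xi(\mathcal N)>0$. Then $k^{-1}\sum_{j<k}F(2^j\xi)\to\int F$ for every continuous $F$ on $\mathbb T^2$ that is even in each variable.*

**Proof.** For a finite set $S$ of nonnegative integers, let $c_S(t):=\prod_{i\in S}\cos(2\pi2^it)$. This is an even trigonometric polynomial of exact degree $\sum_{i\in S}2^i$, and its integral is zero if $S\neq\emptyset$. Every degree occurs, so the $c_S$ span all even trigonometric polynomials. It is therefore enough to treat $F(\xi)=c_S(\xi_1)c_{S'}(\xi_2)$, with $S$ and $S'$ not both empty.

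Consider the variables
$$\prod_{i\in S}(-1)^{\varepsilon_{i+j}}\prod_{i\in S'}(-1)^{\eta_{i+j}},\qquad j=0,1,\dots.$$
Their averages tend to zero on $\mathcal N$. Under $P_\xi$ they are bounded, have a finite range of dependence, and have means $F(2^j\xi)$. The assertion follows from the strong law of large numbers. □

**Theorem 5.** *Every Daubechies filter of order $p\geqslant2$ recovers all textures with curved spectrum and all striped textures. The Haar filter fails on all textures with curved spectrum. It recovers all striped textures of rational slope, but for almost every $\theta$ it fails on all striped textures of slope $\theta$.*

**Proof.** By Theorems 2 and 3, together with (6.1) and (6.2), only rational slopes $\theta=a/b$ remain to be considered. In this case $\nu$ is carried by the subgroup $\{b\xi_2=a\xi_1\}$, which is invariant under doubling. The function
$$F(\xi):=\sin^2\pi(b\xi_2-a\xi_1)\,\sin^2\pi(b\xi_2+a\xi_1)$$
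vanishes on this subgroup, is even in each variable, and has positive integral. Lemma 5 gives $P_\nu(\mathcal N)=0$, and Theorem 1 applies. □

The last theorem determines how far the example of period 4 in [9] can be extended in terms of the size of the spectrum. It covers textures of every period, since their spectra are finite.

**Theorem 6.** *The Haar filter recovers every texture whose spectral measure is carried by a Borel set $X$ with $\dim_HX<2\log_2e-2$. This constant cannot be increased.*

**Proof.** Sharpness follows from Theorem 4 and (6.1). For the first assertion, fix $d$ with $\dim_HX<d<D$. For each $m$, cover $X$ by dyadic squares $Z_i$ of sides $2^{-k_i}$ with $\sum_i2^{-dk_i}\leqslant2^{-m}$. Note that $k_i\geqslant m/d$. Let
$$\Omega_m:=\bigcup_i\Big\{\sup_{Z_i}Q_{k_i}\geqslant2^{dk_i}\Big\}\subset\Sigma.$$
Lemma 1 gives $\mathbb E_U\sup_{Z_i}Q_{k_i}\leqslant C$, so $U(\Omega_m)\leqslant C2^{-m}$. Thus $\Omega:=\limsup_m\Omega_m$ is $U$-null.

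Let $\xi\in X$, and suppose $P_\xi(\mathcal N)>0$. Apply Lemma 5 to $\phi(\xi_1)+\phi(\xi_2)$. Together with the strong law of large numbers, it shows that $k^{-1}\log_2Q_k(\xi)\to D$ holds $P_\xi$-almost surely. Since $\xi$ belongs to a square of each cover, $P_\xi(\Omega)=1$.

Hence, for every $\xi\in X$, the measure $P_\xi$ is carried by the $U$-null set $\Omega\cup(\Sigma\setminus\mathcal N)$. It follows that $P_\nu\perp U$, and Theorem 1 completes the proof. □

Theorem 5 gives a reason, beyond visual artifacts, for the change of filter made in [9]. On a texture with ring-shaped spectrum, Haar packets leave a positive error that no nonrandom choice of tree or parameters removes, while a Daubechies filter with four coefficients already drives the error to zero.

These results are asymptotic. Recovery uses trees of unbounded depth, and we have not estimated the size of the error at depth three. Trees and parameters selected from the noisy image are not covered. For filters other than the Haar filter, Theorem 4 bounds the critical spectral dimension from above by $2-2H$, but we have not determined it.
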